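# Message and state cooperation between two encoders: a corrected capacity region and an exponential strong converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders share a finite memoryless multiple access channel whose i.i.d. state has two, possibly dependent, components. Each encoder knows one component noncausally, the decoder knows both, and the encoders confer over rate-limited links before transmitting. We determine the average-error capacity region for every number $K\ge2$ of conference rounds. For two rounds this corrects the region of Permuter, Shamai and Somekh-Baruch, which lacks two inequalities and can overstate the rate of the second speaker by almost the whole capacity of its outgoing link. We also prove an exponential strong converse that holds at every blocklength. Its exponent depends only on the alphabet sizes and on the distance from the capacity region, so it also covers conferences with unlimited rounds.

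## I. Introduction

When each transmitter of a multiple access channel (MAC) sees a different part of the channel state, a link between the transmitters can carry both message bits and descriptions of the state. These two uses interact, since a description is more useful if its author knows which message is about to be sent. The encoder that speaks first does not know the other encoder's message. We determine what this costs, for finite alphabets, i.i.d. states known noncausally, and a decoder that knows the whole state.

Willems [1] found the capacity region of the MAC with conferencing encoders and no state. In that problem, one exchange of message bits is as good as any longer conference. Permuter, Shamai and Somekh-Baruch [2] added partial state information at the encoders. They solved the one-way problem, and their main theorem [2, Theorem 4] states a capacity region for two rounds, in which Encoder 1 speaks and Encoder 2 replies.

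This paper has three results.

- We find the capacity region for every number $K\ge2$ of rounds (Theorems 1 and 2). For finite $K$ it is single-letter, with cardinality bounds. For unlimited rounds it is the closure of the union of these regions.
- We show that the region of [2, Theorem 4] is not achievable in general. It overstates $R_2$ by at most $C_{21}$, the capacity of the link from Encoder 2. For any positive link capacities, there are channels on which the overstatement is arbitrarily close to $C_{21}$ (Theorem 6). We know of no earlier correction.
- We prove that a length-$n$ code at distance $\Delta$ from the capacity region is decoded correctly with probability at most $2^{-n\min\{1,c\Delta^4\}}$, where $c>0$ depends only on the alphabet sizes (Theorem 2). We do not claim that this exponent is optimal.

Two lines of earlier work are relevant. The first concerns rate-limited descriptions of a state. Rosenzweig, Steinberg and Shamai [3] treated a single user who receives such a description. Lapidoth and Wang [4] and Lapidoth, Wang and Yan [5] showed that a helper who knows the message can outperform one who does not. The same effect is behind the missing inequalities. Our auxiliary variables have the structure used for interactive source coding by Kaspi [6] and by Ma and Ishwar [7]. Our code keeps the message splitting of [2], but selects sequences by a finite form of the Poisson matching lemma of Li and Anantharam [8]; see also Braverman and Rao [9].

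The second line concerns strong converses. For the ordinary MAC, Dueck [10] and Ahlswede [11] proved the strong converse by wringing, and Kosut [12] obtained second-order bounds that are sharper than ours in that special case. We use the change of measure of Tyagi and Watanabe [13], who build on an idea of Gu and Effros. The strong converses for interactive function computation in [13] and for interactive compression in [14] are stated for a number of rounds that does not grow with the blocklength. Here the violations of the Markov chains are bounded by one telescoping sum, whatever the number of rounds. To combine this with wringing, we split the coordinates at random, in the spirit of Raz [15].

Section II gives the model and the two-round region. Section III proves the general theorem. Section IV compares the two-round region with that of [2] through an example. Two auxiliary lemmas are proved in the Appendix.

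## II. Two-round cooperation

All alphabets are finite, $\log$ is to base 2, and $x^+=\max\{x,0\}$. The pairs $(S_{1,i},S_{2,i})$ are i.i.d. with law $P(s_1,s_2)$, and we write $S=(S_1,S_2)$. The channel $P(y|x_1,x_2,s)$ is memoryless. The messages $M=(M_1,M_2)$ are uniform, and independent of each other and of the states.

In round $k$ the speaker is Encoder $\sigma=\sigma(k)$, where $\sigma=1$ for odd $k$ and $\sigma=2$ for even $k$. The listener is Encoder $\bar\sigma=3-\sigma$.

**Definition 1.** A *$K$-round code* of length $n$ consists of message sets $\mathcal M_1,\mathcal M_2$, finite sets $\mathcal W_1,\dots,\mathcal W_K$, and maps

$$W_k=f_k(M_\sigma,S_\sigma^n,W^{k-1})\in\mathcal W_k,\qquad X_j^n=e_j(M_j,S_j^n,W^K),\qquad \hat M=g(Y^n,S^n).$$

Its probability of correct decoding is $P_c=\Pr\{\hat M=M\}$. Its *rate vector* is

$$(R_1,R_2,C_{12},C_{21})=\frac1n\Big(\log|\mathcal M_1|,\ \log|\mathcal M_2|,\ \sum_{k\text{ odd}}\log|\mathcal W_k|,\ \sum_{k\text{ even}}\log|\mathcal W_k|\Big).$$

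A nonnegative vector $(R_1,R_2,C_{12},C_{21})$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some $K$-round code has $P_c\ge1-\epsilon$, message rates at least $R_j-\epsilon$, and link rates at most $C_{12}+\epsilon$ and $C_{21}+\epsilon$. The *capacity region* is the set of achievable vectors. By $K=\infty$ we mean that each code may use any finite number of rounds.

For $K=2$ these are the codes of [2, Definition 2]. When $C_{12},C_{21}>0$, the allowance $\epsilon$ on the links can be removed by leaving a small fraction of the channel uses idle. Fixing $(C_{12},C_{21})$ then gives the capacity region in the sense of [2].

**Theorem 1.** *The two-round capacity region is the set $\mathcal R_2$ of nonnegative vectors that satisfy*

$$D_1:=C_{12}-I(U;S_1|S_2)\ge0,\qquad D_2:=C_{21}-I(U;S_2|S_1)\ge0,\tag{1}$$

$$R_1\le I(X_1;Y|X_2,S,U)+D_1,\tag{2}$$

$$R_2\le I(X_2;Y|X_1,S,U)+D_2,\tag{3}$$

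$$R_1+R_2\le I(X_1,X_2;Y|S,U)+D_1+D_2,\tag{4}$$

$$R_1+R_2\le I(X_1,X_2;Y|S),\tag{5}$$

$$R_2\le I(X_1,X_2;Y|S,U_1),\tag{6}$$

$$R_1+R_2\le I(X_1,X_2;Y|S,U_1)+D_1,\tag{7}$$

*with $U=(U_1,U_2)$, for some distribution*

$$P(s)P(u_1|s_1)P(u_2|s_2,u_1)P(x_1|s_1,u)P(x_2|s_2,u)P(y|x_1,x_2,s).\tag{8}$$

This is the case $K=2$ of Theorem 2 below.

Let $\mathcal R^\circ$ be the region defined by (1)–(5) and (8) alone. It is the region of [2, Theorem 4], where $(U_1,U_2)$ is called $(U,V)$ and (4) is printed with a stray $X_1$ in the conditioning.

The new bounds (6) and (7) arise because the first description is chosen without knowledge of $M_2$, so it cannot help the decoder distinguish values of $M_2$. The error analysis of [2] assigns the exponent $I(X_1,X_2;Y|S)$ to every hypothesis in which a shared message part is wrong. If only the shared part of Encoder 2 is wrong, however, the first description is still the true one. The exponent is then $I(X_1,X_2;Y|S,U_1)$.

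The chain rule and the Markov chain $U-(X_1,X_2,S)-Y$ give, for $j=1,2$,

$$I(X_j;Y|X_{3-j},S,U)\le I(X_1,X_2;Y|S,U)\le I(X_1,X_2;Y|S,U_1).\tag{9}$$

In two familiar cases the new bounds are inactive.

*Case 1: No state.* All of $U$ can be placed in $U_2$, with $U_1$ constant. Then (5) implies (6) and (7), and we recover the region of Willems.

*Case 2: $C_{21}=0$ and $S_2$ constant.* Here $D_2=0$, so (3), (4) and (9) imply (6) and (7). The one-way result [2, Theorem 1] is therefore unaffected.

## III. Multi-round cooperation

For finite $K\ge2$, let $U=U^K=(U_1,\dots,U_K)$. Call a distribution *admissible* if it has the form

$$P(s)\prod_{k=1}^KP(u_k|s_{\sigma(k)},u^{k-1})\;P(x_1|s_1,u)P(x_2|s_2,u)P(y|x_1,x_2,s).\tag{10}$$

Let $\mathcal R_K$ be the set of nonnegative vectors that satisfy (1)–(7) for some admissible distribution. Let $\mathcal R_\infty$ be the closure of $\bigcup_K\mathcal R_K$ in $\mathbb R^4$. Put

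$$L=\log\big(e\,|\mathcal S_1||\mathcal S_2||\mathcal X_1||\mathcal X_2||\mathcal Y|\big).$$

**Theorem 2.** *For $2\le K\le\infty$, the $K$-round capacity region is $\mathcal R_K$. Moreover, for every $n$, a $K$-round code of length $n$ whose rate vector is at $\ell_\infty$-distance $\Delta$ from $\mathcal R_K$ satisfies*

$$P_c\le2^{-n\min\{1,\ \Delta^4/(4L)^6\}}.\tag{11}$$

**Lemma 3.**

1. *For finite $K$, the region $\mathcal R_K$ is closed and convex, and it suffices to take $|\mathcal U_k|\le|\mathcal S_1||\mathcal S_2||\mathcal X_1||\mathcal X_2|+6$ for every $k$.*
2. *Deleting (6) and (7) does not change $\mathcal R_\infty$.*

The proof of Theorem 2 uses two further lemmas. A *table* on a finite set $\mathcal V$ with $N$ bins is a family of independent variables $E_v,c_v$, for $v\in\mathcal V$. Each $E_v$ is exponential with mean one, and each bin label $c_v$ is uniform on $\{1,\dots,N\}$. For a pmf $p$ on $\mathcal V$, let $v(p)$ minimize $E_v/p(v)$.

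**Lemma 4** (cf. [8]). *The law of $v(p)$ is $p$. Let $q$ be another pmf, and let $\hat v$ minimize $E_v/q(v)$ within the bin of $v(p)$. Whenever $p(v),q(v)>0$,*

$$\Pr\{\hat v\ne v\mid v(p)=v\}\le\frac{p(v)}{Nq(v)}.$$

**Lemma 5.** *For any two laws $\mu,\nu$ of a pair $(V,V')$ of finite random variables,*

$$|H_\mu(V|V')-H_\nu(V|V')|\le2\log(e|\mathcal V|)\sqrt{D(\mu\|\nu)}.$$

The bound in Lemma 5 does not involve the alphabet of $V'$.

### Proof of Theorem 2: achievability part

The capacity region is closed, so it is enough to treat finite $K$. Fix an admissible distribution, a vector satisfying (1)–(7), and $\epsilon>0$. Boldface denotes sequences of length $n$.

Put $I_k=I(U_k;S_\sigma|S_{\bar\sigma},U^{k-1})$. By (10), $I(U_k;S_{\bar\sigma}|S_\sigma,U^{k-1})=0$. The chain rule therefore gives

$$\sum_{k\text{ odd}}I_k=I(U;S_1|S_2),\qquad\sum_{k\text{ even}}I_k=I(U;S_2|S_1).\tag{12}$$

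*Code construction.* Let $r_j=\min\{R_j,D_j\}$ and $r_j'=R_j-r_j$. Write $m_j=(a_j,b_j)$, where $a_j$ takes $\lfloor2^{n(r_j-\epsilon)^+}\rfloor$ values and $b_j$ takes $\lfloor2^{n(r'_j-\epsilon)^+}\rfloor$ values. With $N_k=\lceil2^{n(I_k+\epsilon/K)}\rceil$, draw the following objects independently:

- for each $a_1$, a table on $\mathcal U_1^n$ with $N_1$ bins;
- for each $k\ge2$ and each $(a_1,a_2)$, a table on $\mathcal U_k^n$ with $N_k$ bins;
- for each $j$ and each $(a_1,a_2,b_j,\mathbf s_j,\mathbf u)$, a codeword $\mathbf x_j$ from the product of the kernels $P(x_j|s_j,u)$.

Given $\mathbf s$ and $\mathbf u_1,\dots,\mathbf u_{k-1}$, let $p_k$ and $q_k$ be the product pmfs on $\mathcal U_k^n$ formed from $P(u_k|s_\sigma,u^{k-1})$ and $P(u_k|s_{\bar\sigma},u^{k-1})$, respectively. Conditional laws on null events are chosen arbitrarily.

Each message pair and state sequence determine a *nominal tuple* $(\mathbf u,\mathbf x_1,\mathbf x_2)$. To form it, take $\mathbf u_k=v(p_k)$ in the appropriate table for $k=1,\dots,K$, and then read off the two codewords. Each round uses a fresh table. By Lemma 4, the nominal tuple has, given $\mathbf s$, exactly the product law formed from $P(u,x_1,x_2|s)$.

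*Encoders.* In round $k$, the speaker computes $v(p_k)$ from its own versions of the earlier sequences and sends the bin label. In round 1 it also sends $a_1$, and in round 2 it also sends $a_2$. Both encoders thus know which table is in use. The listener estimates $\mathbf u_k$ by the rule of Lemma 4, with $q=q_k$. After round $K$, each encoder transmits its codeword.

By (12) and $r_j\le D_j$, the link rates are at most $C_{12}+2\epsilon$ and $C_{21}+2\epsilon$ for large $n$.

*Decoder.* The decoder knows $\mathbf s$, so it can compute the nominal tuple of every message pair. It outputs the pair whose tuple is jointly typical with $(\mathbf s,\mathbf y)$, if there is exactly one.

*Error analysis.* Consider the first round, if any, in which the listener misses the nominal sequence. By Lemma 4, such a round exists with probability at most

$$\sum_{k=1}^K\mathbb E\min\Big\{1,\frac{p_k(\mathbf U_k)}{N_k\,q_k(\mathbf U_k)}\Big\},$$

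evaluated on the nominal sequences. By the law of large numbers, $\frac1n\log(p_k/q_k)\to I_k$ in probability, so this sum tends to zero. At a cost of $o(1)$ in error probability, we may assume that the nominal codewords are sent. The true tuple, together with $(\mathbf S,\mathbf Y)$, is then i.i.d., and it is typical with probability tending to one.

The wrong message pairs fall into five classes.

| Wrong indices | Shared with the true tuple | Rate of the class | Exponent $\mathsf I$ |
|---|---|---|---|
| $b_1$ only | $\mathbf S,\mathbf U,\mathbf X_2$ | $r_1'$ | $I(X_1;Y\mid X_2,S,U)$ |
| $b_2$ only | $\mathbf S,\mathbf U,\mathbf X_1$ | $r_2'$ | $I(X_2;Y\mid X_1,S,U)$ |
| $b_1$ and $b_2$ only | $\mathbf S,\mathbf U$ | $r_1'+r_2'$ | $I(X_1,X_2;Y\mid S,U)$ |
| $a_2$ but not $a_1$; any $b_1,b_2$ | $\mathbf S,\mathbf U_1$ | $r_1'+R_2$ | $I(X_1,X_2;Y\mid S,U_1)$ |
| $a_1$; any $a_2,b_1,b_2$ | $\mathbf S$ | $R_1+R_2$ | $I(X_1,X_2;Y\mid S)$ |

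In every row the rate is at most $\mathsf I$:

- Rows 1, 2 and 5 follow from (2), (3) and (5).
- Row 3 follows from (4) if $r_1',r_2'>0$, and otherwise from rows 1 and 2 together with (9).
- Row 4 follows from (6) if $r_1'=0$, and from (7) otherwise.

In a nonempty class, an index that must be wrong takes more than one value, so its rate was reduced by the full $\epsilon$. The class therefore has at most $2^{n(\mathsf I-\epsilon)}$ members.

The unshared sequences of a wrong tuple come from tables and codewords that the true pair does not use. Given the shared sequences, they are independent of $\mathbf Y$ and have the product conditional law. By the joint typicality lemma [2, Lemma 3], such a tuple is typical with probability at most $2^{-n(\mathsf I-\epsilon/2)}$, provided the typicality parameter is small enough.

By the union bound, the error probability averaged over the ensemble tends to zero. Choosing a good code and letting $\epsilon\to0$ completes this part.

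### Proof of Theorem 2: converse part

Fix a code with finitely many rounds $K\ge2$, rate vector $(R_1,R_2,C_{12},C_{21})$, and $P_c=2^{-n\delta}$. If $\delta>1$, then (11) holds, so assume $\delta\le1$. We will show that

$$\big((R_1-\kappa)^+,\ (R_2-\kappa)^+,\ C_{12}+\kappa,\ C_{21}+\kappa\big)\in\mathcal R_K,\qquad\kappa=8L^{3/2}\delta^{1/4}.\tag{13}$$

This gives $\Delta^4\le(4L)^6\delta$, which is (11). It also covers $K=\infty$, because $\mathcal R_K\subseteq\mathcal R_\infty$ and $\kappa$ does not depend on $K$. The regions are closed, and are preserved when message rates decrease or link rates increase. Hence (13) also shows that they contain every achievable vector.

Let $P$ denote the law of $(M,S^n,Y^n)$ under the code, and let $\tilde P$ be $P$ conditioned on correct decoding. Then $D(\tilde P\|P)=n\delta$, and under $\tilde P$ the message pair is a function of $(Y^n,S^n)$. **In Steps 1–4, all entropies and mutual informations are computed under $\tilde P$.**

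Write $A=(M_1,S_1^n)$, $B=(M_2,S_2^n)$ and $Z_i=(S_{1,i},S_{2,i},X_{1,i},X_{2,i})$.

*Step 1: Wringing.* We claim that there is a set $J\subseteq\{1,\dots,n\}$ with $|J|\le n\sqrt\delta$ such that, after the coordinates are reordered,

$$\sum_{i=1}^nI(X_{1,i};X_{2,i}\mid S_1^i,S_{2,i}^n,Z_J,W^K)\le n\sqrt\delta.\tag{14}$$

For $\Lambda\subseteq\{1,\dots,n\}$, let $\Sigma_\Lambda$ consist of $S_{1,i}$ for $i\in\Lambda$ and $S_{2,i}$ for $i\notin\Lambda$. Under $P$, the variables $A$ and $B$ are independent given $\Sigma_\Lambda$. Each event $\{W^K=w^K\}$ is a product set in $(A,B)$, so they remain independent given $(\Sigma_\Lambda,W^K)$. Mutual information is the least divergence from a product law. With the chain rule for divergence, this gives

$$I(A;B|\Sigma_\Lambda,W^K)\le D(\tilde P\|P)=n\delta.$$

Let $F$ be any variable that includes $W^K$. Given $F$, the pair $(S_{1,i},X_{1,i})$ is a function of $A$, and $(S_{2,i},X_{2,i})$ is a function of $B$. By the chain rule,

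$$I(A;B|F)-I(A;B|F,Z_i)\ \ge\ I(S_{1,i},X_{1,i};S_{2,i},X_{2,i}|F)\ \ge\ I(X_{1,i};X_{2,i}|S_{1,i},S_{2,i},F).$$

Start from $F=(\Sigma_\Lambda,W^K)$ and apply this successively to $m=\lfloor n\sqrt\delta\rfloor+1$ indices, adding $Z_i$ to $F$ each time. The $m$ right-hand sides sum to at most $n\delta$.

Now draw the indices independently and uniformly. Independently of them, order $\{1,\dots,n,*\}$ uniformly at random, and let $\Lambda$ be the set of indices that precede $*$. One of the $m$ terms has mean at most $n\delta/m\le\sqrt\delta$. By fixing suitable values of the indices drawn before that term, we obtain a set $J$ with $|J|\le m-1$ and

$$\sum_{i=1}^n\mathbb E_\Lambda\,I(X_{1,i};X_{2,i}\mid S_{1,i},S_{2,i},\Sigma_\Lambda,Z_J,W^K)\le n\sqrt\delta.$$

The $i$th term depends on $\Lambda$ only through $\Lambda\setminus\{i\}$. This set has the law of the predecessors of $i$ in a uniform ordering of $\{1,\dots,n\}$, as one sees by deleting $i$ and renaming $*$ as $i$. The last sum is therefore the average, over all orderings, of the left side of (14). Some ordering satisfies (14). Since the model is memoryless, we may relabel the coordinates accordingly.

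*Step 2: Single-letter variables.* Let $G_k=(Z_J,W^k)$ for $0\le k\le K$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define

$$T=(Q,Z_J,S_1^{Q-1},S_{2,Q+1}^n),\qquad U_1=(T,W_1),\qquad U_k=W_k\quad(k\ge2).$$

We write $S_1,S_2,X_1,X_2,Y$ for the symbols at time $Q$, and $\mu$ for the law of $(S,U,X_1,X_2,Y)$.

The following three quantities are conditional divergences, and so are nonnegative:

$$d_S=\mathbb E\log\frac{\tilde P(S^n|G_0)}{P(S^n)},\qquad d_M=n(R_1+R_2)-H(M|S^n,G_0),\qquad d_Y=\mathbb E\log\frac{\tilde P(Y^n|A,B)}{P(Y^n|A,B)}.$$

The variable $G_0$ is a function of $(A,B)$, and $H(G_0)\le(L-1)n\sqrt\delta$. Therefore

$$d_S+d_M+d_Y=n\delta+H(G_0)\le nL\sqrt\delta.\tag{15}$$

The state law and the channel are products, and cross-entropy is at least entropy. Hence

$$H(S^n|G_0)=n\,\mathbb E[-\log P(S)]-d_S\ \ge\ nH(S)-d_S,\tag{16}$$

$$H(Y^n|A,B)=n\,\mathbb E[-\log P(Y|X_1,X_2,S)]-d_Y\ \ge\ nH(Y|X_1,X_2,S)-d_Y.\tag{17}$$

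*Step 3: The law $\mu$ is nearly admissible.* For $0\le k\le K$, define

$$\begin{aligned}\gamma_k&=nH(S_1|S_2,T,W^k)-H(S_1^n|S_2^n,G_k)\\&=nH(S_2|S_1,T,W^k)-H(S_2^n|S_1^n,G_k).\end{aligned}\tag{18}$$

The two expressions agree by the Csiszár sum identity. Indeed,

$$H(S_{1,i}|S_1^{i-1},S_{2,i}^n,G_k)-H(S_{2,i}|S_1^i,S_{2,i+1}^n,G_k)=H(S_1^i,S_{2,i+1}^n|G_k)-H(S_1^{i-1},S_{2,i}^n|G_k),$$

and the sum over $i$ telescopes to $H(S_1^n|G_k)-H(S_2^n|G_k)$. Expanding $H(S_1^n|S_2^n,G_k)$ by the chain rule shows that $\gamma_k\ge0$.

Define also

$$\begin{aligned}\phi_k&=H(M_1|S_1^n,G_k)+H(M_2|S_2^n,G_k)-H(M|S^n,G_k)\\&=I(M_1;S_2^n|S_1^n,G_k)+I(M_2;S_1^n|S_2^n,G_k)+I(M_1;M_2|S^n,G_k).\end{aligned}\tag{19}$$

Then $\phi_k\ge0$ and $\phi_0\le d_M$.

The index $W_k$ is a function of $(M_\sigma,S_\sigma^n,G_{k-1})$. In round $k$, the speaker's term in the first line of (19) therefore drops by $H(W_k|S_\sigma^n,G_{k-1})$, and the subtracted term drops by $H(W_k|S^n,G_{k-1})$. The listener's term does not increase. Thus

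$$\ell_k:=I(W_k;S_{\bar\sigma}^n|S_\sigma^n,G_{k-1})\le\phi_{k-1}-\phi_k.\tag{20}$$

The line of (18) that conditions on $S_\sigma$ gives

$$nI(W_k;S_{\bar\sigma}|S_\sigma,T,W^{k-1})=\gamma_{k-1}-\gamma_k+\ell_k.$$

Summing over the rounds, we obtain

$$0\le n\sum_{k=1}^KI(W_k;S_{\bar\sigma}|S_\sigma,T,W^{k-1})\le(\gamma_0+\phi_0)-(\gamma_K+\phi_K).\tag{21}$$

Next, $X_{1,i}$ is a function of $(A,G_K)$, so

$$nH(S_2|X_1,S_1,U)\ge\sum_iH(S_{2,i}|S_{2,i+1}^n,A,G_K)=H(S_2^n|A,G_K).$$

By (18) and (19),

$$nI(X_1;S_2|S_1,U)\le\gamma_K+I(M_1;S_2^n|S_1^n,G_K)\le\gamma_K+\phi_K.\tag{22}$$

In the same way, $nH(S_1|X_2,S_2,U)\ge\sum_iH(S_{1,i}|S_1^{i-1},B,G_K)$, which gives $nI(X_2;S_1|S_2,U)\le\gamma_K+\phi_K$.

Let $\nu$ be the admissible distribution (10) with the true state law, the true channel, and the kernels $\mu(u_k|s_\sigma,u^{k-1})$ and $\mu(x_j|s_j,u)$. Factor $\mu$ in the order $S_1,T,S_2,W_1,\dots,W_K,(X_1,X_2),Y$. This gives

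$$\begin{aligned}D(\mu\|\nu)={}&\mathbb E\log\frac{\mu(S_1)\mu(S_2|S_1,T)}{P(S)}+\sum_{k=1}^KI(W_k;S_{\bar\sigma}|S_\sigma,T,W^{k-1})\\&+I(X_1;S_2|S_1,U)+I(X_2;S_1|S_2,U)+I(X_1;X_2|S,U)\\&+\mathbb E\log\frac{\mu(Y|X_1,X_2,S,U)}{P(Y|X_1,X_2,S)}.\end{aligned}$$

After multiplication by $n$, the terms are bounded as follows.

- By (16), the first term equals $d_S+H(S^n|G_0)-nH(S_1)-nH(S_2|S_1,T)$. Since $H(S_1^n|G_0)\le nH(S_1)$, this is at most $d_S-\gamma_0$. The term is a sum of two divergences, so also $\gamma_0\le d_S$.
- By (21), (22) and the counterpart of (22), the sum over $k$ and the next two terms total at most $2(\gamma_0+\phi_0)$.
- By (14), $nI(X_1;X_2|S,U)\le n\sqrt\delta$.
- By (17), the last term equals $d_Y+H(Y^n|A,B)-nH(Y|X_1,X_2,S,U)$. This is at most $d_Y$, because $(X_1,X_2,S,U)$ is a function of $(A,B,Q)$.

Adding these bounds and using (15), we get

$$D(\mu\|\nu)\le\frac{2d_S+2d_M+d_Y}{n}+\sqrt\delta\le3L\sqrt\delta.\tag{23}$$

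*Step 4: Rate bounds under $\mu$.* Let

$$h_j=\sum_{k:\,\sigma(k)=j}H(W_k|S^n,G_{k-1})\ \ge0.$$

For the first link,

$$nC_{12}\ge\sum_{k\text{ odd}}H(W_k|S_2^n,G_{k-1})=h_1+I(W^K;S_1^n|S_2^n,G_0)-\sum_{k\text{ even}}\ell_k.$$

By (20), the last sum is at most $\phi_0\le d_M$. By (16) and $H(S_2^n|G_0)\le nH(S_2)$, we have $H(S_1^n|S_2^n,G_0)\ge nH(S_1|S_2)-d_S$. Since $\gamma_K\ge0$, we also have $H(S_1^n|S_2^n,G_K)\le nH(S_1|S_2,U)$. These bounds, and their counterparts for the second link, give

$$\frac{h_1}n\le C_{12}-I(U;S_1|S_2)+L\sqrt\delta,\qquad\frac{h_2}n\le C_{21}-I(U;S_2|S_1)+L\sqrt\delta.\tag{24}$$

Next we check that $nR-d_M\le h+H(M|F)$ in every row of the following table.

| Target | $R$ | $h$ | $F$ | $F'$ |
|---|---|---|---|---|
| (2) | $R_1$ | $h_1$ | $S^n,G_K,M_2$ | $X_2,S,U$ |
| (3) | $R_2$ | $h_2$ | $S^n,G_K,M_1$ | $X_1,S,U$ |
| (4) | $R_1+R_2$ | $h_1+h_2$ | $S^n,G_K$ | $S,U$ |
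| (5) | $R_1+R_2$ | $0$ | $S^n,G_0$ | $S$ |
| (6) | $R_2$ | $0$ | $S^n,G_1$ | $S,U_1$ |
| (7) | $R_1+R_2$ | $h_1$ | $S^n,G_1$ | $S,U_1$ |

Row (5) is the definition of $d_M$. Rows (4) and (7) follow from it, because $H(W^K|S^n,G_0)=h_1+h_2$ and $H(W_1|S^n,G_0)\le h_1$.

For the other rows, the bound $H(M_{3-j})\le nR_{3-j}$ gives

$$nR_j-d_M\le H(M|S^n,G_0,M_{3-j}).$$

Given $(S^n,M_{3-j})$, each index sent by Encoder $3-j$ is determined by the earlier indices. Hence $H(W^K|S^n,G_0,M_{3-j})\le h_j$, which proves rows (2) and (3). Finally, $W_1$ is a function of $(M_1,S_1^n)$, so $H(M|S^n,G_0,M_1)\le H(M|S^n,G_1)$. This proves row (6).

In each row, $F$ contains $S^n$ and is a function of $(A,B)$, while $F'$ is a function of $(F,Q)$. Decoding is error-free under $\tilde P$, so by (17),

$$H(M|F)=I(M;Y^n|F)=H(Y^n|F)-H(Y^n|A,B)\le nH(Y|F')-nH(Y|X_1,X_2,S)+d_Y.$$

Consequently, in each row,

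$$R\le\frac hn+H(Y|F')-H(Y|X_1,X_2,S)+L\sqrt\delta.\tag{25}$$

*Step 5: Passing from $\mu$ to $\nu$.* Regard $h_1,h_2$ as fixed numbers. Each inequality in (24) and (25) involves exactly two conditional entropies of $S_1$, $S_2$ or $Y$. By (23), data processing and Lemma 5, replacing $\mu$ by $\nu$ changes each such entropy by at most $2\sqrt3\,L^{3/2}\delta^{1/4}$. Since

$$L\sqrt\delta+4\sqrt3\,L^{3/2}\delta^{1/4}\le\kappa,$$

both (24) and (25) hold under $\nu$, with $\kappa$ in place of $L\sqrt\delta$.

Compute $D_1,D_2$ under $\nu$ with link rates $C_{12}+\kappa$ and $C_{21}+\kappa$. Then (24) gives $D_j\ge h_j/n\ge0$. Under $\nu$, the entropy differences in (25) are exactly the mutual informations in (2)–(7). Thus $(R_1,R_2)$ violates each of (2)–(7) by at most $\kappa$. All the right sides are nonnegative, so (13) follows. ∎

*Proof of Lemma 3.* For convexity, adjoin to $U_1$ a time-sharing variable independent of $S$. Every information term in (1)–(7) is then averaged, except $I(X_1,X_2;Y|S)$, which is at least the average.

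For the cardinality bound, fix $k$ and a history $u^{k-1}$ of positive probability. To each $u_k$ of positive conditional probability, associate the pmf $P(s,x_1,x_2|u^k)$ and the following six numbers, evaluated given $U^k=u^k$:

$$H(S_1|S_2,U),\quad H(S_2|S_1,U),\quad I(X_1;Y|X_2,S,U),\quad I(X_2;Y|X_1,S,U),$$

$$I(X_1,X_2;Y|S,U),\quad I(X_1,X_2;Y|S,U_1).$$

By Carathéodory's theorem, some pmf $p'$ on at most $|\mathcal S_1||\mathcal S_2||\mathcal X_1||\mathcal X_2|+6$ of these values gives the same averages as $P(u_k|u^{k-1})$.

Multiply the kernel $P(u_k|s_\sigma,u^{k-1})$ by $p'(u_k)/P(u_k|u^{k-1})$. The result is again a kernel, since $\sum_{u_k}p'(u_k)P(s_\sigma|u^k)=P(s_\sigma|u^{k-1})$. This change preserves the conditional laws given $u^k$, the six averages, and the law of $(U^{k-1},S,X_1,X_2,Y)$. It therefore preserves every term in (1)–(7).

Do this for every history, for $k=1,\dots,K$ in turn, and relabel the surviving values of $u_k$ separately for each history. This gives the cardinality bound. Closedness then follows by compactness.

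For part 2, put two constant variables in front of $U_1,\dots,U_K$. The resulting $(K+2)$-round distribution leaves (1)–(5) unchanged, and for it (5) implies (6) and (7). ∎

## IV. Example and comparison to the earlier region

Clearly $\mathcal R_2\subseteq\mathcal R^\circ$, so the region of [2] is a valid outer bound. The next theorem gives the worst-case gap in the rate of Encoder 2.

**Theorem 6.**

1. *For every channel, if $(R_1,R_2,C_{12},C_{21})\in\mathcal R^\circ$, then $(R_1,(R_2-C_{21})^+,C_{12},C_{21})\in\mathcal R_2$.*
2. *For all $C_{12},C_{21},\eta>0$, there is a channel for which, at these link capacities, $\mathcal R^\circ$ contains the pair $(R_1,R_2)=(0,C_{21})$, while every pair achievable in two rounds satisfies*

$$R_2\le\eta,\qquad R_1+R_2\le C_{12}+\eta.$$

*Proof.* For part 1, keep the same distribution and let $R_2'=(R_2-C_{21})^+$. Since $D_2\le C_{21}$, inequalities (3) and (9) give (6) for $R_2'$. Inequality (7) follows from (2) and (9) if $R_2'=0$, and from (4) and (9) otherwise.

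For part 2, take an integer $q$ with $\log q\ge C_{12}$, and set $N=\lceil q^{C_{21}/C_{12}}\rceil$. Let $X_1$ and $S_2$ be constant. The channel has $N$ ports, each with its own key. The state $S_1=(\Xi_1,\dots,\Xi_N)$ lists the keys, which are independent and uniform on $\{1,\dots,q\}$. The input $X_2=(j,z)$ names a port and offers a key, and

$$Y=\begin{cases}j,&z=\Xi_j,\\0,&z\ne\Xi_j.\end{cases}$$

*The region $\mathcal R^\circ$.* Let $\theta=C_{12}/\log q$. With probability $\theta$, let $U_1$ be a uniformly chosen port together with its key, and let $X_2=U_1$. Otherwise let $U_1=0$ and $X_2=(1,1)$. The coin and the port are chosen independently of the state, and $U_2$ is constant.

Then $I(U;S_1)=\theta\log q=C_{12}$, so $D_1=0$ and $D_2=C_{21}$. Also,

$$I(X_1,X_2;Y|S)=H(Y|S)\ge\theta\log N\ge C_{21}.$$

Hence $(0,C_{21})$ satisfies (1)–(5).

*The region $\mathcal R_2$.* Take any distribution (8) that satisfies (1). Since $S_2$ is constant, $X_2-U_1-S$ is a Markov chain. Work in nats for the moment. Fix $u_1$, and let $p(j,z)$ be the law of $X_2$ given $U_1=u_1$. Given also the state, the output equals $j\ge1$ with probability $p(j,\Xi_j)$.

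Let $f(x)=x\ln(e/x)$, which maps $[0,1]$ into $[0,1]$. Since $-(1-x)\ln(1-x)\le x$, the entropy of this output law is at most

$$\Psi=\sum_{j=1}^Nf\big(p(j,\Xi_j)\big).$$

For $\rho>0$, the variational formula for divergence gives

$$\rho\,\mathbb E[\Psi|U_1=u_1]\le D(P_{S|u_1}\|P_S)+\ln\mathbb E_{P_S}e^{\rho\Psi}.$$

Under $P_S$ the keys are independent, and $e^{\rho f}\le1+e^\rho f$ for $0\le f\le1$. Therefore

$$\ln\mathbb E_{P_S}e^{\rho\Psi}\le\frac{e^\rho}q\sum_{j,z}f\big(p(j,z)\big)\le\frac{e^\rho}q\ln(eNq).$$

Choose $e^\rho=\sqrt q$, average over $u_1$, and return to bits. Since $I(U_1;S)\le C_{12}$,

$$I(X_1,X_2;Y|S,U_1)\le\frac2{\ln q}\Big(C_{12}+\frac{\log(eNq)}{\sqrt q}\Big).\tag{26}$$

As $\log N=O(\log q)$, the right side is below $\eta$ for large $q$. The two claims now follow from (6) and (7). ∎

For a numerical instance, take $C_{12}=1$, $C_{21}=2$, $q=2^{16}$ and $N=2^{32}$. The region $\mathcal R^\circ$ contains $(R_1,R_2)=(0,2)$, whereas (26) gives $R_2\le0.22$ and $R_1+R_2\le1.22$. Thus $\mathcal R^\circ$ also overstates the sum capacity. By (11), two-round codes operating at $(0,2)$ succeed with exponentially small probability.

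The failure of $\mathcal R^\circ$ can also be seen without the converse of Section III. In this example Encoder 1 has no channel input, so the reply of Encoder 2 has no effect. The one-way result [2, Theorem 1] then applies, and it bounds $R_2$ by the maximum of the left side of (26).

One more round, placed at the start, is enough to achieve $\mathcal R^\circ$ on every channel. Apply Theorem 2 with $K=3$ and with Encoder 2 speaking first, using the auxiliary variables $(\text{constant},U_1,U_2)$. The two additional bounds then follow from (5). In the example, the opening round lets Encoder 1 learn the message before it chooses which keys to reveal.

## Appendix

*Proof of Lemma 4.* On the support of $p$, the variables $E_v/p(v)$ are independent exponentials with rates $p(v)$. Their minimum $\xi$ is exponential with mean one and is independent of the minimizer, whose law is $p$.

Condition on $v(p)=v$ and on $\xi$. By memorylessness, the variables $E_{v'}-\xi p(v')$, for $v'\ne v$, are exponential with mean one. In particular, $\Pr\{E_{v'}\le x\}\le x$ for every $x\ge0$.

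An error requires some $v'\ne v$ with $c_{v'}=c_v$ and $E_{v'}\le\xi p(v)q(v')/q(v)$. For a given $v'$, this has conditional probability at most $\xi p(v)q(v')/(Nq(v))$. Summing over $v'$ and averaging over $\xi$ gives the bound. ∎

*Proof of Lemma 5.* Work in nats. For $0\le t\le1$, let

$$r_t=(1-t)\sqrt\mu+t\sqrt\nu,\qquad\pi_t(v|v')=\frac{r_t(v,v')^2}{\sum_wr_t(w,v')^2},\qquad\Phi(t)=-\sum_{v,v'}r_t^2\ln\pi_t,$$

where terms with $r_t=0$ are omitted. The function $\Phi$ is continuous, and its values at $0$ and $1$ are the two conditional entropies.

For $0<t<1$, the support of $r_t$ is fixed. The terms obtained by differentiating $\ln\pi_t$ cancel, because $\sum_v\pi_t(v|v')=1$. Thus

$$\Phi'(t)=-2\sum_{v,v'}(\sqrt\nu-\sqrt\mu)\,r_t\ln\pi_t.$$

The function $x\mapsto\ln^2(ex)$ is increasing and concave on $[1,\infty)$. By Jensen's inequality, every pmf $\pi$ on $\mathcal V$ satisfies

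$$\sum\pi\ln^2\pi\le\sum\pi\ln^2(e/\pi)\le\ln^2(e|\mathcal V|).$$

Since $\sum r_t^2\le1$, the Cauchy–Schwarz inequality gives $|\Phi'(t)|\le2\ln(e|\mathcal V|)\,\|\sqrt\mu-\sqrt\nu\|_2$. Finally,

$$\|\sqrt\mu-\sqrt\nu\|_2^2\le-2\ln\sum\sqrt{\mu\nu}\le D(\mu\|\nu).$$

Integrate over $t$ and convert the entropies to bits. Expressing the divergence in bits only increases the bound. ∎
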